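\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\dist}{dist}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\V}{\mathcal V}
\newcommand{\sketch}{\noindent\emph{Proof sketch.} }
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\title{When Do Trainable Frequencies Find Every Target Line?\\
Exact Recovery from a Grid under Best-Response Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Trainable-frequency models, quantum or classical, are meant to move their frequencies, or lines, onto those of a target. A grid
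starts a model line near every target line, but all lines then interact, and the theory of an isolated line does not say where they
go. We analyse the whole system under gradient flow on the unregularised squared loss over a continuous window, with amplitudes that
adapt optimally. From a grid of $K$ independent frequencies with any spacing $g$ below two resolution steps, the flow recovers every
sufficiently separated target with $m$ lines exactly, whatever its amplitudes and phases. At two steps it can fail. For $1<g<2$,
target lines in the band need a separation polynomial in $m$, the convergence time is polynomial, and the result is stable under
noise. For $g\le1$, target lines far enough from the band edges need a separation of $O(m^5\log^2(3K/g))$ grid spacings, which can be
far below one step. Convergence there can be exponentially slow, and the result is for noise-free targets. A separation of the order of
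the spacing is necessary: on sufficiently fine grids with an even number of lines, three target lines a quarter of a spacing apart can make
all model lines collapse onto two false frequencies. Recovery also survives the sharing of prefactors. A randomised encoding with a
frozen ternary part, and a number of gates polynomial in $m$ and polylogarithmic in the band and the inverse separation, recovers any
fixed real target with high probability. The circuit in which only ternary prefactors are trained is not covered.
\end{abstract}

\section{Introduction}

The output of an angle-encoded quantum circuit is a finite sum of waves, whose frequencies are set by the encoding
gates~\citep{schuld}. \citet{jaderberg} proposed to train the prefactors of these gates, so that the model can find the frequencies
of its target. \citet{poppel} asked when this works. They proved that an isolated complex frequency with an optimal amplitude reaches
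its target from within one resolution step, and that any grid with a spacing below two steps supplies such a start. As they point
out, this says nothing about the training that follows. Grid frequencies push each other through a part of the gradient that they call
the self term, and in a circuit they also share prefactors. The cost of these two couplings is the first of their open questions.
Their experiments add a puzzle: target frequencies were reached less often from dense grids than from nearby starts on wide ones.

We study the training itself, for all lines at once. The flow is that of~\citet{poppel}: the amplitudes are at their best response,
and the frequencies follow the gradient of the remaining loss. The start does not use the target, and there is no regularisation. Our
contributions are:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item \emph{The gradient as a balance of charges} (Section~\ref{sec:force}). The target lines carry signed charges of total one,
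  which attract the model lines. The power spectrum of the residual, also of total one, repels them. This exact identity absorbs
  the self term.
\item \emph{Recovery from wide grids} (Section~\ref{sec:wide}). For independent frequencies and a spacing strictly between one and
  two steps, every target with $m$ lines in the band and a separation polynomial in $m$ is recovered. The time is polynomial and
  independent of the band, and bounded noise is tolerated.
\item \emph{Recovery from dense grids} (Section~\ref{sec:dense}). For $K$ independent frequencies and a spacing $g$ of at most one
  step, every noise-free target with a separation of $C_0m^5\log^2(3K/g)$ grid spacings and a margin to the band edges is recovered.
  Lines arbitrarily close together are thus resolved by a fine enough grid. A lower bound on the time shows that this is slow.
\item \emph{A resolution limit} (Section~\ref{sec:ghost}). On every sufficiently fine grid with an even number of lines, there is a
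  target with three lines, a quarter of a spacing apart, of which none is found. Up to the factor $m^5\log^2(3K/g)$, the
  resolution of the flow on fine grids is therefore the grid spacing.
\item \emph{Shared prefactors and joint training} (Section~\ref{sec:circuit}). With a frozen coarse grid and prefactors shared with a
  random period, a number of gates polynomial in $m$ and polylogarithmic in the band and the inverse separation suffices for any
  fixed real target. For independent frequencies, recovery to any prescribed accuracy carries over to joint training with a
  small enough frequency learning rate.
\end{itemize}
None of the recovery conditions involves the phases of the target or the ratios of its amplitudes.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:setting} fixes the model, and
Sections~\ref{sec:theory}--\ref{sec:circuit} state the results. Inputs are one-dimensional throughout, and we report no experiments.

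\section{Related work}
\label{sec:related}

\paragraph{Encodings and trainable frequencies.} Ternary prefactors generate an equally spaced spectrum from logarithmically many
gates~\citep{shin}. \citet{poppel} use them as a start for training. Their convergence proofs concern one model line, possibly with
its mirror line and a constant, against one target line. Several lines are treated there by experiment, both in circuits and in the
model with independent frequencies that we analyse first.

\paragraph{Local guarantees in line spectral estimation.} Eliminating the amplitudes is the variable projection method
of~\citet{golub}. \citet{kalra} give an explicit basin of convexity for it, with as many model lines as target lines. Their required
separation grows, and their radius shrinks, with the square of the dynamic range of the amplitudes. \citet{traonmilin}
and~\citet{ferreira} give basins for joint descent on positions and amplitudes. These results need a start inside the basin, which
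has to be estimated from the data.

\paragraph{Global guarantees.} Separated lines are recovered by total-variation minimisation~\citep{candes} and by descent on an
objective built from the signal subspace~\citep{fannjiang}. The closest result to ours is that of~\citet{chizat}: descent with many
particles converges globally for a problem with a sparsity penalty, under non-degeneracy assumptions and from a sufficiently dense
start. Over-parameterisation also gives global guarantees for Gaussian mixtures~\citep{zhou}, for step functions in a two-timescale
regime~\citep{marion}, and for a weighted kernel discrepancy~\citep{logarajah}. We know of no earlier published proof that
unregularised least squares recovers many lines with arbitrary complex amplitudes from a fixed grid.

\paragraph{Borrowed tools.} An electrostatic reading of gradient descent appears in~\citet{panigrahy}, where the potential is
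determined by the activation function. Ours comes instead from dividing a band-limited function by one of its zeros, the basic
operation of~\citet{debranges}. We also use a weighted estimate in the manner of~\citet{agmon}, and we bound the length of a
trajectory by integrating over levels of the loss, as in~\citet{lojasiewicz}.

\section{Model and problem setting}
\label{sec:setting}

\paragraph{Lines and loss.} We scale the window to $[-\pi,\pi]$, so that a resolution step is one frequency unit. Write
$e_\xi(x)=e^{\ii\xi x}$ and $\langle f_1,f_2\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f_1\overline{f_2}\,dx$. The target and the model are
\[
  h=\sum_{l=1}^m h_l\,e_{\omega_l},\qquad f=\sum_{j=1}^K c_j\,e_{\nu_j},\qquad K\ge2,
\]
with distinct real $\omega_l$, nonzero complex $h_l$, real $\nu_j$ and complex $c_j$. Let $\V_\nu$ be the span of the divided
differences $e[\nu_1],e[\nu_1,\nu_2],\dots,e[\nu_1,\dots,\nu_K]$ of $\xi\mapsto e_\xi$. For distinct frequencies this is the span of the
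$e_{\nu_j}$. The \emph{residual} of a function is its component orthogonal to $\V_\nu$. With $r$ the residual of $h$, the
best-response loss is
\[
  L(\nu)=\|r\|^2=\dist(h,\V_\nu)^2 .
\]
The divided differences are analytic in $\nu$ and linearly independent, so $L$ is real-analytic on $\mathbb R^K$. It vanishes exactly
when every $\omega_l$ is one of the $\nu_j$.

\begin{definition}[Grid, band, period, recovery]
The \emph{grid} with spacing $g$ is the start $\nu_j(0)=\nu_1(0)+(j-1)g$, and its \emph{band} is $[\nu_1(0),\nu_K(0)]$. The model has
\emph{period} $p$ if $\nu_j=\nu_j(0)+\alpha_{j\bmod p}$ with trainable $\alpha\in\mathbb R^p$. Lines with the same index modulo $p$ form
a \emph{class}. For $p\ge K$ the frequencies are \emph{independent}. The \emph{flow} is $d\alpha/d\tau=-\nabla_\alpha L$ with
$\alpha(0)=0$. It \emph{recovers} the target if $\nu(\tau)$ converges and every $\omega_l$ is the limit of some $\nu_j(\tau)$.
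\end{definition}

\paragraph{Basic properties of the flow.} We write $L(\tau)$ for the loss at time $\tau$. Since $dL/d\tau=-\|d\alpha/d\tau\|^2$,
\begin{equation}\label{eq:energy}
  \|\alpha(\tau)\|^2\le\tau\,L(0),
\end{equation}
so the flow exists for all times. Uniqueness of solutions has three consequences. A positive loss stays positive at finite times.
Independent lines never meet at a finite time, because $L$ is symmetric in the $\nu_j$. For a real target and a grid symmetric about
zero, the lines stay in mirror pairs and the model stays real, so real models are included.

\begin{definition}[Residual spectrum, charges]
Let $\hat r(\xi)=\langle r,e_\xi\rangle$. For $L>0$, the \emph{residual spectrum} is $F=\hat r/\sqrt L$, and the \emph{charge} of
target line $l$ is $w_l=\re\langle r,h_le_{\omega_l}\rangle/L$.
\end{definition}

\noindent The residual spectrum vanishes at every model line, and $\int_{\mathbb R}|F|^2d\xi=1$. The charges sum to one because
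$\langle r,h\rangle=L$. They can be negative and arbitrarily large.

\section{Gradient structure and recovery from a grid}
\label{sec:theory}

Section~\ref{sec:force} gives the gradient, and Sections~\ref{sec:wide} and~\ref{sec:dense} treat the two ranges of the spacing. Full
proofs of all results are in Appendix~\ref{app:proofs}. We often use the time $s=2\int_0^\tau L\,d\tau$, in which the flow descends
$\log\sqrt L$. A prime on a quantity that evolves with the flow means $d/ds$.

\subsection{The gradient as a balance of charges}
\label{sec:force}

\begin{proposition}[Exact gradient]\label{prop:force}
Wherever $L>0$,
\[
  -\partial_{\nu_j}\log\sqrt L=\sum_{l=1}^m P_{lj}-U_F(\nu_j),\qquad
  P_{lj}=\frac{w_l}{\omega_l-\nu_j},\qquad U_F(y)=\int_{\mathbb R}\frac{|F(\xi)|^2}{\xi-y}\,d\xi ,
\]
where $P_{lj}$ is extended continuously to $\nu_j=\omega_l$. Moreover, $|U_F(\nu_j)|\le1$.
\end{proposition}

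\sketch The function $\hat r(\xi)/(\xi-\nu_j)$ vanishes at all the other model lines. Pairing it with the model therefore isolates the
gradient with respect to $\nu_j$, and pairing it with $h-r$ gives the two terms. The bound follows from the sampling theorem.

\medskip
The model lines act on each other only through the charges and the residual spectrum. We use the identity in one way throughout. If
$u=\nu_j-\omega_l$, the pull $P_{lj}$ changes $u^2/2$ at the rate $-w_l$, which is the same for every line $j$. Summing over one line
per target gives the rate $-1$, however large the individual charges are. Subtracting the rates of two lines near the same target
removes the charge altogether.

\subsection{Wide grids}
\label{sec:wide}

\begin{theorem}[Recovery from a wide grid]\label{thm:wide}
For every $g\in(1,2)$ there is a constant $C=C(g)$ with the following property. Let the frequencies be independent, and let the target
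lines lie in the band, at least $(2m)^C$ apart.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \textbf{Exact target.} The flow recovers the target, no line moves by more than $C$, and $L(\tau)\le Cm/\tau$.
\item \textbf{Noisy target.} If the flow is run on $h+v$ with $\|v\|\le\zeta$ and $\zeta>0$, there is a time $\tau\le\zeta^{-2}$ at which
  every $\omega_l$ lies within $(Cm\zeta/|h_l|)^{1/C}$ of a model line.
\end{enumerate}
\end{theorem}

\sketch With fewer than one line per step, the residual of each target line has its spectrum near that line, even after bounded
displacements of the grid. These residuals are nearly orthogonal. Each charge is then close to the share of the loss due to its
target line, and the repulsion near that line is at most about the same share. Attraction therefore wins at distances below one step.

\medskip
The range of spacings cannot include $g=2$. A single target line midway between two lines of that grid is orthogonal to every model
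line, so all amplitudes vanish and nothing moves. The two-step condition that~\citet{poppel} derive from the isolated line thus
remains the threshold when all lines interact.

\subsection{Dense grids}
\label{sec:dense}

On a dense grid the residual spectrum is pushed towards the band edges and beyond them. The residuals of different target lines can
then be almost linearly dependent, even when the lines are far apart. A target line with a negative charge drives its neighbours
away, so the argument above fails. Recovery still holds.

\begin{theorem}[Recovery from a dense grid]\label{thm:dense}
There is an absolute constant $C_0$ with the following property. Let $0<g\le1$, $\lambda=\log(3K/g)$ and $S\ge C_0m^5\lambda^2$, and let
the target lines lie in the band. Assume one of the following.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \textbf{Independent frequencies.} The frequencies are independent. The target lines are at least $Sg$ apart and at least $Mg$
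  from both band edges, where $M\ge2S$ and $Me^{(1-g)M}\ge S^{C_0m}$.
\item \textbf{Fine grid with a period.} We have $Sg\le1$, the model has period $p\ge S$, and
  $\dist(\omega_l-\omega_{l'},\,pg\mathbb Z)\ge Sg$ for all $l\ne l'$.
\end{enumerate}
Then the flow recovers the target, no line moves by more than $3mg$, and $\int_0^\infty L\,d\tau\le mg^2/8$.
\end{theorem}

\sketch The two cancellations of Section~\ref{sec:force} confine all lines, up to errors proportional to the length of the trajectory
divided by $S$. To bound the length, note that at each time some charge is at least $1/m$. This can happen for target line $l$ only once
$\log L$ has fallen to a level determined by that line. A further drop of order $m^2\lambda$ forces a model line to be very close to
$\omega_l$, and later such times add little length. The amplitudes shift these $m$ ranges of $\log L$ but do not widen them.

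\medskip
For $g\le1/2$, the condition $M\ge2S$ implies the other margin condition in~(a). For $g=1$, the margin must be at least $S^{C_0m}$.
Part~(b) with $p\ge K+S$ covers independent frequencies without any margin. Since $g\lambda^2\to0$ as a fixed band is refined,
\emph{every} target in that band is recovered by independent frequencies from all sufficiently fine grids. The model ends with exactly
the target's spectrum, although nothing in the loss favours few lines. The price is time.

\begin{proposition}[Dense grids are slow]\label{prop:slow}
Let $0<g\le1$, and let the target lines lie in the band, at least $Mg$ from both edges, with $M\ge1$. For every period, no line has
moved by more than
\[
  C\,e^{-2(1-g)M}\sqrt{\frac{\tau}{Mg}}\;\sum_l|h_l|
\]
at time $\tau$, where $C$ is an absolute constant.
\end{proposition}

\sketch By Jensen's formula, a band-limited function that vanishes on the grid is small inside the band. The initial loss is therefore
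small, and Eq.~\eqref{eq:energy} applies.

\medskip
A spacing of one step thus separates two regimes. Above it, the time needed to place the lines does not depend on the band. At it,
the time is at least linear in the margin, and below it at least exponential. This agrees qualitatively with the lower arrival rates
on dense grids reported by~\citet{poppel}, although their small circuits do not satisfy our hypotheses.

\section{Close target lines: the resolution limit}
\label{sec:ghost}

One might expect a grid with many lines per step to need no separation at all. The following target rules this out.

\begin{theorem}[Collapse onto false frequencies]\label{thm:ghost}
There is an absolute constant $g_0>0$ with the following property. Let $0<g\le g_0$ and $n\ge1$, start $K=2n$ independent frequencies at
$\pm(j-\frac12)g$, $j=1,\dots,n$, and let
\[
  h(x)=\cos(gx/4)-\tfrac12 .
\]
Under the flow, all positive lines converge to one frequency $\nu_*$ and all negative lines to $-\nu_*$, where
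$\frac14g\sqrt n\le\nu_*\le g\sqrt n$. None of the three target lines is recovered.
\end{theorem}

\sketch Let $Q(\xi)=\prod_j(\xi-\nu_j)$. The loss has a narrow valley near $Q(g/4)/Q(0)=1/2$, and the flow cannot cross it. This keeps the
innermost lines away from the target. The charges cancel from a difference between the outermost and the innermost line, and that
difference decreases to zero.

\medskip
Each target line starts within $g/2$ of a model line and ends at a distance of order $g\sqrt n$ from all of them. For large $n$, the
outermost lines cross almost half the band. By modulation, the example applies to a grid with any centre.

\section{Shared prefactors and joint training}
\label{sec:circuit}

\subsection{An encoding with few gates}

Independent frequencies need one encoding gate per mirror pair. A period reduces this number. Let $p$ be odd. Take $(p-1)/2$ gates
with trainable prefactors $\beta_a$, started at $ag$, and $k$ gates with frozen ternary prefactors $pg,3pg,\dots,3^{k-1}pg$. Keep the lines
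that contain at most one trainable prefactor:
\[
  bpg\quad\text{and}\quad\pm\beta_a+bpg,\qquad b\in\mathbb Z,\ \ |b|\le(3^k-1)/2 .
\]
At the start these form the symmetric grid with $K=p3^k$ lines. We call this the \emph{periodic circuit}.

Its amplitudes can be set freely by a trainable observable. Apply each gate $e^{-\ii\beta xZ/2}$ to its own qubit in the state $|+\rangle$.
The operators $I$, $2|0\rangle\langle1|$ and $2|1\rangle\langle0|$ then have expectations $1$, $e^{\ii\beta x}$ and $e^{-\ii\beta x}$.
Hermitian combinations of their tensor products give every real function on the chosen lines.

\begin{corollary}[Recovery with few gates]\label{cor:gates}
Let $m\ge1$, $0<\delta\le1\le N$, $0<\varepsilon<1$ and $\ell=\log(3mN/(\delta\varepsilon))$. There is a random periodic circuit, whose
distribution depends only on these four parameters, with $O(m^7\ell^4/\varepsilon)$ encoding gates and the following property. For every
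real target with at most $m$ lines in $[-N,N]$, at least $\delta$ apart, gradient flow on the trainable prefactors with best-response
amplitudes recovers the target with probability at least $1-\varepsilon$.
\end{corollary}

\sketch Draw $p$ as a random prime. Few primes bring two target lines close together modulo $pg$, so Theorem~\ref{thm:dense}(b) applies.

\subsection{Joint training}

Let $\mathcal L(c,\nu)=\|f-h\|^2$. Joint training with frequency learning rate $\eta$ is the flow $dc/d\tau=-\nabla_c\mathcal L$,
$d\nu/d\tau=-\eta\nabla_\nu\mathcal L$.

\begin{corollary}[Joint training]\label{cor:joint}
Let the frequencies be independent, and assume the hypotheses of Theorem~\ref{thm:wide} or Theorem~\ref{thm:dense} for a noise-free
target. For all initial amplitudes and every $\varepsilon>0$, there is $\eta_0>0$ such that joint training from the grid with
$0<\eta<\eta_0$ has the following property. From some time on, $\mathcal L\le\varepsilon$ and every target line has a model line within
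$\varepsilon$.
\end{corollary}

\sketch For small $\eta$, joint training follows the best-response flow until the loss is small. The loss never increases, and a small
enough loss forces a model line near every target line.

\section{Discussion}

\paragraph{What the couplings cost.} For separated targets and best-response amplitudes, the self term does not prevent recovery. It
decides how long recovery takes, by deciding where the residual spectrum lies. Sharing prefactors does not prevent recovery on a fine
grid either, if the sharing is periodic and keeps the target lines in different classes.

\paragraph{Choosing a grid.} Within our setting, well-separated lines call for a spacing between one and two steps, where placement
takes polynomial time and tolerates noise. A dense grid fits targets deep inside its band almost perfectly at once, and for that
reason moves its lines very slowly. A small loss on such a grid is no evidence that the lines have been found.

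\paragraph{The role of the circuit.} The proofs use only the Fourier form of the model. Corollary~\ref{cor:gates} bounds the number of
encoding gates. The circuit still has $K$ amplitudes, and we do not bound the norm or the cost of its observable. We claim no quantum
advantage.

\paragraph{Limitations.} We treat continuous time and the loss on a continuous window. The constants and the exponents of $m$ are not
optimised, and the exponent in Theorem~\ref{thm:wide} is not explicit. Theorem~\ref{thm:dense} has no noise guarantee.
Corollary~\ref{cor:joint} gives neither a value for $\eta_0$ nor exact convergence. Theorem~\ref{thm:ghost} is proved for a symmetric
configuration. The circuit of~\citet{poppel}, in which the ternary prefactors themselves are trained and the readout is bounded, is
outside our results.

\paragraph{Conclusion.} Under best-response gradient flow, a grid of independent frequencies with a spacing below two steps finds all
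lines of a separated target away from the band edges, for any amplitudes. On fine grids the required separation scales with the grid
spacing, up to a factor polynomial in $m$ and $\log(3K/g)$. Two questions remain open: whether this factor can be replaced by a
constant, and whether exact recovery holds when amplitudes and frequencies are trained at comparable rates.

\appendix
\section{Proofs}
\label{app:proofs}

Section~\ref{app:tools} states the published results we use and proves five lemmas. Section~\ref{app:main} then follows the order of the
main text. The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise. Unmarked
norms are Euclidean or $L^2$ norms.

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\PW$ & transforms $\hat\psi(\xi)=\langle\psi,e_\xi\rangle$ of $\psi\in L^2[-\pi,\pi]$, entire, with $\|\hat\psi\|_{L^2(\mathbb R)}=\|\psi\|$\\
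$Q(\xi)$ & $\prod_j(\xi-\nu_j)$\\
$\PW_\nu$ & functions in $\PW$ divisible by $Q$, that is, transforms of $\V_\nu^\perp$\\
$\rho_l$ & $|h_l|\dist(e_{\omega_l},\V_\nu)$, so that $|w_l|\le\rho_l/\sqrt L$\\
partner of $l$ & a model line nearest to $\omega_l$ at the start\\
$d_l$ & frequency of the partner of $l$ minus $\omega_l$, so that $|d_l(0)|\le g/2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Auxiliary results}
\label{app:tools}

We use the following three published results, and Tikhonov's theorem in the proof of Corollary~\ref{cor:joint}.
\begin{enumerate}[label=(R\arabic*),leftmargin=2.6em,itemsep=2pt]
\item A sum $\psi$ of $n$ exponentials with real frequencies satisfies $\sup_{[-\pi,\pi]}|\psi|\le\frac{\pi n}2\|\psi\|$
  \citep[Theorem~2.3]{erdelyi}.
\item Let $Y\subset\mathbb R$ have upper uniform density $\lim_{t\to\infty}\sup_y\#(Y\cap[y,y+t])/t<1$. Cut $Y$ into blocks at all gaps
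  larger than a sufficiently small threshold. Then the divided differences of the exponentials within the blocks form a Riesz sequence
  in $L^2[-\pi,\pi]$ \citep{baiocchi,avdonin}. Consequently, for this or any coarser partition, finite sums of functions $\psi_b$ spanned by
  the blocks satisfy
  \begin{equation}\label{eq:riesz}
    C_Y^{-1}\sum_b\|\psi_b\|^2\le\Bigl\|\sum_b\psi_b\Bigr\|^2\le C_Y\sum_b\|\psi_b\|^2 .
  \end{equation}
\item A bounded trajectory of the gradient flow of a real-analytic function converges \citep{lojasiewicz}.
\end{enumerate}

\begin{lemma}[Band-limited functions]\label{lem:pw}
Let $F,G\in\PW$ have norm one.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $|F(z)|\le e^{\pi|\im z|}\min\{1,|\im z|^{-1/2}\}$ for all $z\in\mathbb C$.
\item If $F(y)=0$, then $F/(\xi-y)\in\PW$. For real $y$ its norm is at most $2$.
\item If $F$ and $G$ vanish at a real $y$, then for every $R>0$,
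  \[
    \Bigl|\int\frac{F\overline G}{\xi-y}\,d\xi\Bigr|\le\min\Bigl\{1,\ 2\|G\,\mathbf 1_{|\xi-y|\le R}\|+\frac1R\Bigr\}.
  \]
\item If $F$ vanishes at real points $y_j$, at most $K$ in total and at most $n_1$ in any interval of length one, then
  $\sum_j|U_F(y_j)|\le Cn_1\log K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Cauchy--Schwarz, $|F(z)|^2\le\sinh(2\pi\im z)/(2\pi\im z)$.

(ii) Let $F=\hat\psi$ and $\phi(x)=\ii\int_{-\pi}^xe^{\ii y(x-t)}\psi(t)\,dt$. Then $\phi(\pm\pi)=0$ and $\phi'=\ii y\phi+\ii\psi$, so
$\hat\phi=F/(\xi-y)$. For real $y$, Wirtinger's inequality applied to $e_{-y}\phi$ gives $\|\phi\|\le2$.

(iii) By~(ii) and Parseval's identity for the basis $(e_{y+n})_{n\in\mathbb Z}$, the integral equals
$\sum_{n\ne0}F(y+n)\overline{G(y+n)}/n$, which has modulus at most one. For the other bound, split the integral at $|\xi-y|=R$ and
use~(ii) on the inner part.

(iv) We have $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|F|^2\le\|F\|^2+2\|F\|\|F'\|\le1+2\pi$. Hence $\sum_j|F(y_j+n)|^2\le8n_1$ for each $n$. In
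the series of~(iii), the terms with $|n|\le K$ therefore contribute at most $Cn_1\log K$ in total. The others contribute at most $1/K$ for
each $j$.
\end{proof}

\begin{lemma}[Removing lines]\label{lem:diff}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\psi$ is a combination of $e_{y_1},\dots,e_{y_n}$ with real $y_j$, then
  $\|e_\omega-\psi\|\ge2^{-1/2}\prod_j\min\{1,|\omega-y_j|/n\}$.
\item If $\Delta\le|\omega_l-\omega_{l'}|\le K$ for all $l\ne l'$, then $\rho_l\le\sqrt2\,(16mK^2/\Delta)^{m-1}\sqrt L$ for every $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(T_{y,t}\psi)(x)=\frac12\bigl(\psi(x+t)-e^{\ii yt}\psi(x)\bigr)$. This operator multiplies each exponential by a scalar and
annihilates $e_y$. If $|\omega-y|t\le\pi$, the scalar for $e_\omega$ has modulus at least $|\omega-y|t/\pi$. The operator does not increase
the $L^2$ norm, provided the interval of integration is shortened by $t$ at its right end.

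(i) Apply $\prod_jT_{y_j,t_j}$ with $t_j=\pi\min\{1/n,1/|\omega-y_j|\}$, and integrate over $[-\pi,0]$.

(ii) By continuity we may assume that the $\nu_j$ are distinct. Let $t=\pi/(16mK^2)$ and $\psi=\prod_{l'\ne l}T_{\omega_{l'},t}\,r$, where
$r$ is viewed as an exponential sum on $\mathbb R$. Then $\psi\in\gamma h_le_{\omega_l}+\V_\nu$ with $|\gamma|\ge(\Delta t/\pi)^{m-1}$, so
$\|\psi\|\ge|\gamma|\rho_l$. The sum $\psi$ has at most $2K$ terms, so~(R1) gives $\sup|\psi|\le4K\|\psi\|$. Hence $[\pi-mt,\pi]$ carries at
most half of $\|\psi\|^2$. The rest of the window carries at most $L$, and so $\|\psi\|^2\le2L$.
\end{proof}

\begin{lemma}[Spectra that vanish on a dense grid]\label{lem:jensen}
Let $g\le1$ and $N\ge1$, and let $[\xi-Ng,\xi+Ng]$ lie in the band. Every $F\in\PW_\nu$ of norm one satisfies
\[
  \log|F(\xi)|\le-2(1-g)N-\tfrac12\log(Ng)+C+\sum_j\frac{|\nu_j-\nu_j(0)|}{\max\{|\xi-\nu_j(0)|,g\}} .
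\]
\end{lemma}

\begin{proof}
Let $\varphi(u)=\log_+(Ng/\max\{|u|,g\})$. Jensen's formula on the disc of radius $Ng$ about $\xi$, with Lemma~\ref{lem:pw}(i), gives
\[
  \log|F(\xi)|\le2Ng-\tfrac12\log(Ng)+C-\sum_j\varphi(\xi-\nu_j).
\]
Since $\varphi(u_0)-\varphi(u)\le|u-u_0|/\max\{|u_0|,g\}$, it remains to show that $\sum_j\varphi(\xi-\nu_j(0))\ge2N-C$. The grid points lie
at distances $(k+\theta)g$ and $(k+1-\theta)g$ from $\xi$, for $k\ge0$ and some $\theta\in[0,1]$. By convexity of $u\mapsto\log_+(N/u)$ and with
$n=\lfloor N\rfloor$, the sum is at least
\[
  2\log n+2\sum_{k=1}^{n-1}\log\frac n{k+1/2}=2n\log n-2\log\frac{\Gamma(n+1/2)}{\Gamma(3/2)}\ge2n-C,
\]
by Stirling's formula.
\end{proof}

\begin{lemma}[Localisation on a wide grid]\label{lem:local}
Let $1<g<2$ and $B>0$. There are $C,\gamma>0$, depending only on $g$ and $B$, with the following property. Let the $\nu_j$ be distinct, with
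$|\nu_j-\nu_j(0)|\le B$, and let $\omega$ be a point of the band different from all of them. Then the residual $r$ of $e_\omega$ satisfies
\[
  \|\hat r\,\mathbf 1_{|\xi-\omega|>R}\|\le CR^{-\gamma}\|r\|\quad(R\ge1),\qquad
  \|r\|\ge C^{-1}\min\bigl\{1,\min_j|\omega-\nu_j|\bigr\}^C .
\]
\end{lemma}

\begin{proof}
Constants here depend on $g$ and $B$.

\emph{Blocks.} The set $Y=\{\nu_1,\dots,\nu_K,\omega\}$ has at most $|J|/g+B'$ points in any interval $J$, where $B'=2B+2$, and its gaps are
at most $g+2B$. Cut it at all gaps larger than one. A block of $n$ points has $n\le n/g+B'$, so blocks have bounded size. Number them
consecutively, with $\omega$ in block $0$. Blocks $b$ and $b'$ are at least $|b-b'|$ apart, and block $b$ lies within $C(1+|b|)$ of $\omega$.

Eq.~\eqref{eq:riesz} holds with one constant for all finite sets that obey this counting bound. Otherwise, take such sets with constants
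tending to infinity and translate them into a row with gaps $gB'$. Their union obeys the same counting bound and contradicts~(R2).

Let $\psi_b$ be spanned by block $b$, and let $y_b$ be a point of that block. Then $e_{-y_b}\psi_b$ has boundedly many frequencies, in a
bounded interval. By compactness, using the basis of divided differences, it and its derivative are at most $C\|\psi_b\|$ on the window.
Integration by parts gives
\begin{equation}\label{eq:decay}
  |\hat\psi_b(\xi)|\le\frac{C\|\psi_b\|}{|\xi-y_b|},\qquad
  |\langle\psi_b,\psi_{b'}\rangle|\le\frac{C\|\psi_b\|\|\psi_{b'}\|}{|b-b'|}\quad(b\ne b').
\end{equation}

\emph{Weighted estimate.} Write $r=\sum_b\psi_b$. For $b\ne0$ we have $\psi_b\in\V_\nu$, so $\langle r,\psi_b\rangle=0$. With
$\varphi_b=(1+|b|)^\beta$ and $0<\beta\le\frac14$, it follows that
\[
  \|r\|^2=\Bigl\langle r,\sum_b\varphi_b^2\psi_b\Bigr\rangle
  =\Bigl\|\sum_b\varphi_b\psi_b\Bigr\|^2+\frac12\sum_{b,b'}(\varphi_b-\varphi_{b'})^2\re\langle\psi_b,\psi_{b'}\rangle .
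\]
Put $n=1+|b|$, $n'=1+|b'|$ and $t=|\log(n/n')|$. Terms with $n=n'$ vanish. For the others,
\[
  \frac{(\varphi_b-\varphi_{b'})^2}{\varphi_b\varphi_{b'}|b-b'|}\le\frac{4\sinh^2(\beta t/2)}{2\sqrt{nn'}\sinh(t/2)}
  \le\frac{C\beta^2e^{-t/4}}{\sqrt{nn'}},
\]
because $\sinh(\beta t/2)\le4\beta\sinh(t/8)$. By Eq.~\eqref{eq:decay} and Schur's test with weights $n^{-1/2}$, the double sum has modulus
at most $C\beta^2\sum_b\varphi_b^2\|\psi_b\|^2$, with $C$ independent of $\beta$. For small $\beta$, Eq.~\eqref{eq:riesz} therefore gives
$\sum_b\varphi_b^2\|\psi_b\|^2\le C\|r\|^2$.

\emph{Conclusion.} We may assume that $R$ is large. The blocks with $|b|>\sqrt R$ sum to a function of norm at most $CR^{-\beta/2}\|r\|$.
By Eq.~\eqref{eq:decay}, the transform of the sum of the others is at most $CR^{1/4}\|r\|/|\xi-\omega|$ for $|\xi-\omega|>R$. Its norm on
that set is at most $CR^{-1/4}\|r\|$. This proves the first claim with $\gamma=\beta/2$. The second follows from
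$\|r\|\ge C^{-1}\|\psi_0\|$ and Lemma~\ref{lem:diff}(i).
\end{proof}

\begin{lemma}[Many zeros in a short interval]\label{lem:zeros}
Let $c_0=1/250$ and $n\ge1$, and let $G\in\PW$ have at least $2n-2$ zeros in $[-c_0n,c_0n]$. Then $\|G\|\le Cn^{-1}\|\xi G\|$, and
$\|G\|\le Cn^{-2}\|(\xi^2-z)G\|$ for $0\le z\le(c_0n/2)^2$.
\end{lemma}

\begin{proof}
For $\xi$ in the interval, Jensen's formula on the disc of radius $n$ about $\xi$ gives $|G(\xi)|\le e^{2n}(2c_0)^{2n-2}\|G\|$. The interval
thus carries at most a fraction $2c_0n\,e^4(2ec_0)^{4n-4}\le2c_0e^4<\frac12$ of $\|G\|^2$. Both bounds follow by integrating over its
complement.
\end{proof}

\subsection{Proofs of the results of Sections~\ref{sec:theory}--\ref{sec:circuit}}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:force}]
First let the $\nu_j$ be distinct, and write $h-r=\sum_jc_je_{\nu_j}$. Since the amplitudes are optimal,
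\[
  -\tfrac12\partial_{\nu_j}L=\re\langle r,\ii x\,c_je_{\nu_j}\rangle=\re\bigl(\overline{c_j}\,\hat r'(\nu_j)\bigr).
\]
By Lemma~\ref{lem:pw}(ii), $\hat r/(\xi-\nu_j)$ is the transform of some $\phi_j$. It equals $\hat r'(\nu_j)$ at $\nu_j$ and vanishes at the
other model lines. Hence $\overline{c_j}\,\hat r'(\nu_j)=\langle\phi_j,h-r\rangle$, that is,
\begin{equation}\label{eq:force}
  -\tfrac12\partial_{\nu_j}L=\re\langle\phi_j,h\rangle-\int\frac{|\hat r|^2}{\xi-\nu_j}\,d\xi,\qquad\|\phi_j\|\le2\sqrt L .
\end{equation}
This holds for any $h\in L^2$. The explicit formula for $\phi_j$ is continuous in $\nu$, so it also holds when lines coincide. For our target,
put $P_{lj}=\re(\overline{h_l}\,\hat\phi_j(\omega_l))/L$. Then $(\omega_l-\nu_j)P_{lj}=w_l$, and division of Eq.~\eqref{eq:force} by $L$ gives
the identity. The bound is Lemma~\ref{lem:pw}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
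We treat both parts together, with $v=0$ and $\zeta=0$ in~(a), where we may assume $L(0)>0$. The quantities $r$, $L$, $F$ and $w_l$ are
formed with the residual of $h+v$. Put
\[
  \theta=1-g/2\in(0,\tfrac12),\qquad B=2/\theta+4,\qquad\eta=c\,\theta^2/m,\qquad\varepsilon=\eta/m,
\]
where $c$ is a small absolute constant, and let $\Delta=(2m)^{C(g)}$ be the assumed separation. Let $G_l$ be the normalised transform of the
residual of $e_{\omega_l}$; terms with $\rho_l=0$ are omitted below. By Lemma~\ref{lem:local} we can choose $C(g)$ so that $\Delta\ge4B$,
$8/\Delta\le\varepsilon$, and $G_l$ has norm at most $\varepsilon$ outside $[\omega_l-\Delta/8,\omega_l+\Delta/8]$ whenever no line has moved by
more than $B$. In that case $|\langle G_l,G_{l'}\rangle|\le2\varepsilon$ for $l\ne l'$.

Consider the maximal initial time interval on which
\begin{equation}\label{eq:bootwide}
  \max_j|\nu_j-\nu_j(0)|\le B,\qquad\max_l|d_l|\le1-\theta/2,\qquad\sqrt L\ge\zeta/\eta .
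\end{equation}

\emph{Charges and velocities.} Write $F=\sum_l\sigma_lG_l+H$, where $H\in\PW_\nu$ comes from the noise and $\|H\|\le\eta$. Let
$\mu_l=|\sigma_l|^2=\rho_l^2/L$. Near-orthogonality gives $\|\sum_l\sigma_lG_l\|^2=(1+O(\eta))\sum_l\mu_l$. Therefore, with absolute implied
constants,
\[
  \sum_l\mu_l=1+O(\eta),\qquad w_l=\re\langle F,\sigma_lG_l\rangle=\mu_l+O(\eta).
\]
Assign each line $j$ to the target line $l$ nearest to its start. The other target lines stay at least $\Delta/4$ away, so their pulls sum to
$O(\eta)$. By Eq.~\eqref{eq:force}, the noise adds a pull of at most $2\eta$. Now expand $U_F(\nu_j)$ and apply Lemma~\ref{lem:pw}(iii). The
term with $G_l$ in both places is at most $\mu_l$. The terms containing $H$ sum to $O(\eta)$. The remaining terms contain some $G_{l'}$ with
$l'\ne l$, and sum to at most $3\varepsilon(\sum_{l'}|\sigma_{l'}|)^2=O(\eta)$. For small $c$ and with $\eta_1=\theta^2/(40m)$, we obtain
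\[
  |\nu_j'-P_{lj}|\le\mu_l+\eta_1,\qquad|w_l-\mu_l|\le\eta_1,\qquad\sum_l\mu_l\ge\tfrac12 .
\]

\emph{Confinement.} For the partner of $l$ these bounds give $(d_l^2/2)'\le-\theta\mu_l/2+2\eta_1$. Hence
\[
  d_l^2+\theta\int_0^s\mu_l\le(1-\theta)^2+4\eta_1s .
\]
Summing over $l$ gives $\theta s/2\le m+\theta s/20$, so $s\le3m/\theta$ and $4\eta_1s\le0.3\,\theta$. It follows that $|d_l|<1-\theta/2$ and
$\int_0^s\mu_l\le1/\theta$. Whenever a line is at distance at least one from its assigned target line, its speed is at most $2\mu_l+2\eta_1$. Its
displacement is therefore at most $2+2/\theta+1<B$. So only the last condition in Eq.~\eqref{eq:bootwide} can end the interval.

(a) The interval is $[0,\infty)$, and $2\tau L(\tau)\le s\le3m/\theta$. The trajectory is bounded, so it converges by~(R3), and its limit has
zero loss.

(b) On the interval, $s\ge2\tau\zeta^2/\eta^2$. Hence there is a first time $\tau\le3m\eta^2/(2\theta\zeta^2)\le\zeta^{-2}$, possibly zero, with
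$\sqrt L\le\zeta/\eta$. At that time the first two conditions in Eq.~\eqref{eq:bootwide} hold, and near-orthogonality gives
$\sum_l\rho_l^2\le2(\sqrt L+\zeta)^2\le8\zeta^2/\eta^2$. Since $|d_l|<1$, the second bound of Lemma~\ref{lem:local} gives the claim, after
enlarging $C(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We may assume $L(0)>0$. In case~(a) take $p\ge K+S$, so that the separation modulo $pg$ holds in both cases. In that case we may also assume
$Sg>1$, since otherwise~(b) applies. Put $\Delta=Sg$, $R=g\sqrt m$ and $D=C_1m^{7/2}\lambda$. The constants $C$ below depend on neither $C_0$
nor $C_1$. We choose $C_1$ large, and then $C_0$ much larger than $C_1$.

Consider the maximal initial time interval on which
\begin{equation}\label{eq:boot}
  \|d\|\le R,\qquad\|\alpha\|_\infty\le4mg,\qquad\int_0^s\|\alpha'\|\le Dg .
\end{equation}
We improve all three bounds on this interval, which shows that it is $[0,\infty)$.

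Call $(j,l)$ a \emph{close pair} if $|\nu_j(0)-\omega_l|\le\Delta/4$. Each class contains at most one close pair. Indeed, two such pairs
have the same $l$ by the separation modulo $pg$, and then the same $j$ because $pg\ge\Delta$. Since $4mg\le\Delta/8$, a close pair stays within
$\Delta/2$, and every other pair keeps at least half its initial distance.

\emph{Step 1: the repulsion is small.} In case~(b), the lines of a class are $pg\ge\Delta$ apart and $\Delta\le1$. By Lemma~\ref{lem:pw}(iv),
the sum of $|U_F(\nu_j)|$ over a class is at most $C\lambda/\Delta$.

In case~(a), let $\xi$ lie within $\Delta$ of a target line, and apply Lemma~\ref{lem:jensen} with $N=M/2$. In its last sum, the lines that
start within $S^2g$ of $\xi$ contribute at most $Cm\log S$. The others contribute at most $C$, by Cauchy--Schwarz and $\|\alpha\|\le Dg\le Sg$.
Using $g>1/S$, we get
\[
  \log|F(\xi)|\le-\tfrac12\log\bigl(Me^{(1-g)M}\bigr)+Cm\log S\le-2\log S .
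\]
For a close pair $(j,l)$, Lemma~\ref{lem:pw}(iii) with radius $\Delta/2$ now gives $|U_F(\nu_j)|\le2S^{-2}\sqrt\Delta+2/\Delta\le4/\Delta$.
Every other line has $|U_F(\nu_j)|\le1$.

\emph{Step 2: the charges are bounded by the speed.} The velocity $\alpha_a'$ is the sum of the expression in Proposition~\ref{prop:force}
over class $a$. For each $l$, the sum of $1/|\omega_l-\nu_j|$ over the pairs of a class that are not close is at most $C\lambda/\Delta$. Let
$b=C\lambda\|w\|_1/\Delta$, and recall that $\|w\|_1\ge1$. With Step~1,
\begin{equation}\label{eq:split}
  |\alpha_a'-P_{lj}|\le b\ \text{ if class $a$ has the close pair $(j,l)$},\qquad|\alpha_a'|\le1+b\ \text{ if it has none}.
\end{equation}
The partners lie in distinct classes, and $w_l=-d_lP_{lj}$ when $j$ is the partner of $l$. Hence
$\|w\|_1\le R\|\alpha'\|+\sqrt m\,Rb$. The last term equals $Cm\lambda\|w\|_1/S\le\|w\|_1/2$. Thus $\|w\|_1\le2R\|\alpha'\|$ and
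$b\le C\lambda\sqrt m\,\|\alpha'\|/S$. By Eq.~\eqref{eq:boot} and the choice of $S$,
\begin{equation}\label{eq:speed}
  \|\alpha'\|\ge\frac1{2R},\qquad b\le\|\alpha'\|,\qquad\int_0^sb\le\frac{C\lambda\sqrt m\,Dg}{S}\le\frac g{50m}.
\end{equation}

\emph{Step 3: confinement.} For a close pair put $u=\nu_j-\omega_l$ and $u_0=u(0)$. By Eq.~\eqref{eq:split},
\begin{equation}\label{eq:square}
  |(u^2/2)'+w_l|\le|u|\,b .
\end{equation}
Sum this over the partners, using $\sum_lw_l=1$ and $\|d\|_1\le mg$. Integration gives
\begin{equation}\label{eq:lyap}
  \|d\|^2+2s\le\frac{mg^2}4+\frac{g^2}{25}\le\frac{mg^2}2 .
\end{equation}
This improves the first bound in Eq.~\eqref{eq:boot}.

Next compare Eq.~\eqref{eq:square} for any close pair with the same equation for the partner. The charge cancels, and
$|u|+|d_l|\le|u_0|+5mg$, so
\[
  \bigl|u^2-u_0^2-(d_l^2-d_l(0)^2)\bigr|\le\frac{|u_0|g}{25}+\frac{g^2}5,\qquad\text{where}\quad-\frac{g^2}4\le d_l^2-d_l(0)^2\le\frac{mg^2}2 .
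\]
If $|u_0|\ge g$, then $-|u_0|g/2\le u^2-u_0^2\le m|u_0|g$. So $u$ keeps its sign, $|u|\ge|u_0|/2$ and $|u-u_0|\le mg$. If $|u_0|<g$, then
$u^2\le2mg^2$ and $|u-u_0|\le3mg$. A class without a close pair moves by at most $s+g/50\le mg$. Hence $\|\alpha\|_\infty\le3mg$, which improves
the second bound.

\emph{Step 4: the residual of one target line.} Call the one or two lines that start at distance less than $g$ from $\omega_l$ its
\emph{neighbours}. Let $\Pi_l$ be the product and $\delta_l$ the minimum of $|\nu_j-\omega_l|/g$ over the neighbours. By Step~3, $\Pi_l\le2m$ and
$\delta_l\le\sqrt{2m\Pi_l}$. Newton's interpolation formula gives
\[
  \rho_l=|h_l|\,|Q(\omega_l)|\,\kappa_l(\nu),\qquad\kappa_l(\nu)=\dist\bigl(e[\nu_1,\dots,\nu_K,\omega_l],\V_\nu\bigr)>0 .
\]
So $\rho_l=A_l\Pi_l$, where $A_l>0$ collects $|h_l|$, $\kappa_l$, a power of $g$ and the distances to the other lines. We claim that
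$|\log(A_l/A_l(0))|\le Cm^2\lambda$.

Every line other than a neighbour keeps at least half its initial distance $|u_0|$ from $\omega_l$. The logarithm of that distance thus changes by
at most $8mg/|u_0|$, and these changes sum to at most $Cm\lambda$. For $\kappa_l$, apply Proposition~\ref{prop:force} to the target $e_{\omega_l}$,
whose only charge is one. This gives $\partial_{\nu_j}\log\kappa_l=U_G(\nu_j)$, where $G$ is the normalised transform of the residual of
$e[\nu_1,\dots,\nu_K,\omega_l]$; by continuity it holds for all $\nu$. On the straight segment from $\nu(0)$ to $\nu$, an interval of length one
holds at most $10m/g$ lines. By Lemma~\ref{lem:pw}(iv), $\log\kappa_l$ changes along it by at most $4mg\cdot Cm\lambda/g$. This proves the claim.

Since $m\le K$ and $\Delta\ge g$, Lemma~\ref{lem:diff}(ii) gives $\rho_l\le e^{Cm\lambda}\sqrt L$. We can therefore fix $\Lambda=Cm^2\lambda$ with
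\[
  |\log(A_l/A_l(0))|\le\Lambda,\qquad\rho_l\le e^\Lambda\sqrt L,\qquad4m^2\le e^\Lambda .
\]

\emph{Step 5: the length.} Let $y_l=\log(\sqrt L/A_l(0))$, so that $y_l'=-\|\alpha'\|^2<0$. At every time some $l$ has $w_l\ge1/m$. For this
$l$, we have $\sqrt L\le m\rho_l\le2m^2e^\Lambda A_l(0)$, so $y_l\le2\Lambda$. Also $\Pi_l=\rho_l/A_l\le e^{2\Lambda+y_l}$. For the nearer
neighbour $j$, Eqs.~\eqref{eq:split} and~\eqref{eq:speed} give $1/m\le\delta_lg|P_{lj}|\le2\delta_lg\|\alpha'\|$. Together with the first bound
in Eq.~\eqref{eq:speed},
\[
  \frac1{\|\alpha'\|}\le R\min\{2,e^{2\Lambda+y_l/2}\}.
\]
Now $\|\alpha'\|\,ds=|dy_l|/\|\alpha'\|$. Integrating over the times with $w_l\ge1/m$ and summing over $l$ gives
\[
  \int_0^s\|\alpha'\|\le mR\int_{-\infty}^{2\Lambda}\min\{2,e^{2\Lambda+y/2}\}\,dy\le mR\,(12\Lambda+2)\le Cm^{7/2}\lambda g\le\frac{Dg}2 .
\]
This improves the third bound.

The trajectory therefore has finite length and converges. By Eq.~\eqref{eq:lyap}, $\int_0^\infty L\,d\tau\le mg^2/8$, so the limit has zero loss.
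\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We may assume $L(0)>0$. At the start, $\sqrt L=\sum_l\overline{h_l}F(\omega_l)$. Lemma~\ref{lem:jensen} with $N=M$ and no displacement gives
$|F(\omega_l)|\le Ce^{-2(1-g)M}/\sqrt{Mg}$. The claim follows from Eq.~\eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghost}]
The lines stay symmetric and ordered. Write them as $\pm\nu_j$ with $0<\nu_1<\dots<\nu_n$. The residual and its spectrum are real and even. Put
\[
  \omega=g/4,\qquad z_j=\nu_j^2,\qquad y_j=z_j-\omega^2,\qquad q=\frac{Q(\omega)}{Q(0)}=\prod_{j=1}^n\Bigl(1-\frac{\omega^2}{z_j}\Bigr).
\]
We show that the flow stays in the region
\begin{equation}\label{eq:region}
  \omega<\nu_1,\qquad\nu_n\le2ng,\qquad\frac12-\frac1{20n}\le q\le\frac45 .
\end{equation}
At the start, $q=\prod_{j\le n}\bigl(1-\frac1{4(2j-1)^2}\bigr)\in(\cos\frac\pi4,\frac34]$, so all inequalities are strict. In the region each
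factor of $q$ is at least $0.45$, which keeps $\nu_1$ away from $\omega$. We take $g_0\le c_0/4$, so that Lemma~\ref{lem:zeros} applies to functions
that vanish at all but at most two lines, and we decrease $g_0$ as needed.

\emph{Equations of motion.} The lines $\pm\omega$ have equal charges $w/2$, and the line at zero has charge $1-w$. Since $F$ is even,
$U_F(\nu_j)=\nu_jJ_j$ with $J_j=\int F^2/(\xi^2-z_j)\,d\xi$. Proposition~\ref{prop:force} gives
\begin{equation}\label{eq:ghost}
  y_j'=-2\bigl(1+z_jJ_j+w\,\omega^2/y_j\bigr).
\end{equation}
By Lemma~\ref{lem:zeros}, $G_j=F/(\xi^2-z_j)$ has norm at most $Cn^{-2}$. Hence $|J_j|\le Cn^{-2}$, $|z_jJ_j|\le Cg^2$ and
$|J_n-J_1|=(z_n-z_1)|\langle G_n,G_1\rangle|\le Cn^{-4}(z_n-z_1)$.

\emph{The lines contract.} The charge cancels from $(y_n^2-y_1^2)'$. With the bounds on $J_j$ and $z_n\le4n^2g^2$,
\begin{equation}\label{eq:contract}
  (y_n^2-y_1^2)'=-4(y_n-y_1)-4(y_nz_nJ_n-y_1z_1J_1)=-4(y_n-y_1)\bigl(1+O(g^2)\bigr)\le-2(y_n-y_1).
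\end{equation}
Also $\frac54\le1/q=\prod_j(1+\omega^2/y_j)\le e^{n\omega^2/y_1}$, so $y_1\le0.3\,ng^2$. Hence
$z_n\le\omega^2+y_1+y_n(0)<4n^2g^2$, and the flow cannot leave through $\nu_n=2ng$.

\emph{The charge.} Let $F_0$ and $F_1$ be the transforms of the residuals of $1$ and of $\cos\omega x$. Both are real and even. For $G\in\PW_\nu$ we
have $\langle G,F_0\rangle=G(0)$, and $\langle G,F_1\rangle=G(\omega)$ if $G$ is even. Write $F_1=\beta F_0+F_\perp$ with $F_\perp$ orthogonal to $F_0$,
and let $\sigma=\|F_\perp\|/\|F_0\|$. Since $\hat r=F_1-F_0/2$,
\[
  \beta=\frac{F_0(\omega)}{F_0(0)},\qquad w=\frac{\beta(\beta-\frac12)+\sigma^2}{(\beta-\frac12)^2+\sigma^2}.
\]

The function $F_\perp$ is even and vanishes at zero, so $F_\perp=\xi^2G$ with an even $G\in\PW_\nu$. By Lemma~\ref{lem:zeros},
\[
  \|F_\perp\|^2=F_\perp(\omega)=\omega^2\langle G,F_1\rangle\le Cg^2n^{-2}\|F_\perp\|\|F_1\|,
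\]
that is, $\sigma\le Cg^2n^{-2}\sqrt{\beta^2+\sigma^2}$.

To estimate $\beta$, we locate the zeros of the even entire function $\Phi=F_0/Q$. Note that $\Phi(0)\ne0$, because $F_0(0)=\|F_0\|^2$. If
$\Phi(\xi_0)=0$, let $G=F_0/(\xi^2-\xi_0^2)$. By Lemma~\ref{lem:pw}(ii) and partial fractions, $G$, $\xi G$ and $\xi^2G$ lie in $\PW_\nu$. Therefore
\[
  0=\langle\xi^2G,F_0\rangle=\|\xi^2G\|^2-\overline{\xi_0}^{\,2}\|\xi G\|^2 .
\]
So $\xi_0$ is real, and $|\xi_0|\ge n/C$ by Lemma~\ref{lem:zeros}. Next let $\xi_0\le\xi_1$ be two positive zeros, counted with multiplicity, and
let $G=\xi F_0/((\xi-\xi_0)(\xi-\xi_1))$. In the same way,
\[
  0=\langle\xi G,F_0\rangle=\int(\xi-\xi_0)(\xi-\xi_1)G^2d\xi
  =\Bigl\|\Bigl(\xi-\frac{\xi_0+\xi_1}2\Bigr)G\Bigr\|^2-\frac{(\xi_1-\xi_0)^2}4\|G\|^2 .
\]
Lemma~\ref{lem:pw}(ii) then gives $\xi_1-\xi_0\ge1$. Hence the positive zeros satisfy $\sum\xi_0^{-2}\le C/n$. Since $\Phi$ is even and of exponential
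type, Hadamard's factorisation gives $\Phi(\omega)/\Phi(0)=\prod(1-\omega^2/\xi_0^2)$. We conclude that
\[
  \beta=q\bigl(1+O(g^2/n)\bigr),\qquad\sigma=O(g^2/n^2).
\]

\emph{The flow does not cross the valley.} Let $t_j=\omega^2/y_j$ and $\mu_j=\omega^2/(y_jz_j)$. By Eq.~\eqref{eq:ghost},
\[
  (\log q)'=-2\sum_j\mu_j\,(1+z_jJ_j+w\,t_j).
\]
At $q=\frac45$ we have $w>0$, so $q'<0$. At $q=\frac12-\frac1{20n}$ we have $w=-20nq\,(1+O(g^2))\le-8n$. Both $\mu_j$ and $t_j$ decrease in $j$, and
$\sum_jt_j\ge\log(1/q)\ge\log2$ there. Chebyshev's sum inequality gives $\sum_j\mu_jt_j\ge\frac{\log2}n\sum_j\mu_j$, and so
$(\log q)'\ge2(8\log2-2)\sum_j\mu_j>0$. The flow therefore never leaves the region~\eqref{eq:region}.

\emph{The limit.} The trajectory is bounded, so it converges by~(R3). In the limit $\nu_1>\omega$, so no target line is reached and the loss stays
bounded away from zero. Hence $s\to\infty$, and Eq.~\eqref{eq:contract} forces $y_n-y_1\to0$. The common limit satisfies
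$\omega^2/\nu_*^2=1-q^{1/n}$ with $0.45\le q\le0.8$. Since $(1-q)/n\le1-q^{1/n}\le\log(1/q)/n$, we get $n\omega^2\le\nu_*^2\le5n\omega^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gates}]
Let $C_2$ be a large absolute constant, and put
\[
  S=C_2m^5\ell^2,\qquad g=\delta/S,\qquad p_0=C_2m^2S\ell^2/\varepsilon .
\]
Draw $p$ uniformly from the primes in $[p_0,2p_0]$, and take the least $k\ge0$ with $(p3^k-1)g\ge2N$. Then
$\lambda\le\lambda_0:=C(\ell+\log C_2)$. For large $C_2$, it follows that $S\ge C_0m^5\lambda^2$, $Sg\le1$ and $p\ge S$. The number of gates is at most
$p_0+\lambda_0=O(m^7\ell^4/\varepsilon)$.

The separation modulo $pg$ fails only if $p$ divides an integer at distance less than $S$ from some $(\omega_l-\omega_{l'})/g$ with $l\ne l'$. There are
at most $3m^2S$ such integers. They are nonzero because $\delta/g=S$, and each has at most $C\lambda_0$ prime factors. By Chebyshev's estimate,
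$[p_0,2p_0]$ contains at least $p_0/(C\lambda_0)$ primes. The failure probability is thus at most $Cm^2S\lambda_0^2/p_0\le\varepsilon$.

Index the lines symmetrically about zero. For a real target, the flow with period $p$ preserves $\alpha_{-a}=-\alpha_a$. On this subspace
$\beta_a=ag+\alpha_a$, and the gradient flow in the $\beta_a$ is the same flow at twice the speed. Theorem~\ref{thm:dense}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Apply Lemma~\ref{lem:diff}(i) to $(h-f)/h_l$, with the model lines and the other target lines as the $y_j$. This gives
$\varepsilon_1\in(0,\varepsilon]$ such that, for all $c$ and $\nu$, the bound $\mathcal L\le\varepsilon_1$ forces a model line within $\varepsilon$ of every
target line. Choose $\tau_0>0$ such that the best-response flow has $L(\tau_0)<\varepsilon_1$.

On $[0,\tau_0]$ the lines of that flow are distinct, so their Gram matrix is uniformly positive definite near the trajectory. For frozen $\nu$, the
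equation for $c$ is then linear and uniformly exponentially stable, with the best response as its equilibrium. Under these conditions, Tikhonov's
theorem~\citep[Theorem~11.1]{khalil} states that the joint solution at time $\tau_0/\eta$ converges, as $\eta\to0$, to $\nu(\tau_0)$ and its best-response
amplitudes. For small $\eta$, the loss $\mathcal L$ is therefore below $\varepsilon_1$ at that time, and it does not increase afterwards.
\end{proof}

\end{document}
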